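\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{Pf}{\textbf{Proof:}}{\hfill$\blacksquare$}
\newcommand{\F}{\mathbb{F}}

\title{$k$-Limited-Access Schemes:\\ One Construction for Both Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-limited-access scheme re-encodes the $T$ transmissions of a binary linear index code so that none of the $n$ clients has to combine more than $k$ transmissions. The main theorem of Karmoose, Song, Cardone and Fragouli gives a counting lower bound on the length of such a scheme, together with two upper bounds: $\min\{n,T+1\}$ for $\lceil T/2\rceil\le k<T$, and $\min\{n,k2^{\lceil T/k\rceil}\}$ for smaller $k$. Each upper bound was obtained from its own construction. In this paper, we derive both from a single polynomial time construction, whose correctness takes one short paragraph to prove. The same argument lowers $k2^{\lceil T/k\rceil}$ to $k(2^{\lceil T/k\rceil}-2)+1$. The construction is a variant of Graham and Sloane's amalgamated direct sum, but the proof uses no result from coding theory. The original statement also calls the lower bound sufficient. We show, with seven clients, that this part of the statement is false, and we prove all the rest.
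\end{abstract}

\section{Introduction}

Coding allows one broadcast transmission to serve several clients at once. Index coding~\cite{BBJK} is the basic model of this gain: every client holds some of the server's messages and wants one more, and the server broadcasts $T$ combinations from which all the requests can be decoded.

The coefficients of these combinations reveal something about what the clients want and hold. For this reason, Karmoose, Song, Cardone and Fragouli~\cite{KSCF,ITW,ISIT} introduced \emph{$k$-limited-access schemes}, in which the server sends $T_k\ge T$ combinations and shows each client the coefficients of at most $k$ of them. Their main result~\cite[Theorem~IV.1]{KSCF} bounds $T_k$ from below by counting, and from above by two constructions. For $\lceil T/2\rceil\le k<T$, the server appends the sum of all the transmissions. For smaller $k$, it divides the transmissions into blocks and sends every non-zero combination within each block.

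To see how one construction can do the work of both, consider the first one with $T=4$ and $k=2$. The server sends $\mathbf y_1,\dots,\mathbf y_4$ and their sum $\mathbf s$. A client who needs the sum of at most two of the $\mathbf y_j$ adds them. A client who needs more starts from $\mathbf s$ and cancels the unwanted term, if there is one. This reasoning only requires that $\mathbf s$ be a sum of at most $2k$ transmitted terms, some of which add up to what the client needs. The terms do not have to be individual $\mathbf y_j$'s, and they can differ from one client to the next. With this freedom, the reasoning applies to every $k<T$.

We obtain the following results, in the binary linear model of~\cite{KSCF}.
\begin{itemize}
\item We prove both upper bounds with one matrix and one decoding rule. The regime of $k$ plays no role until the rows are counted, and it never matters whether $k$ divides $T$. The second bound comes out slightly stronger.
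\item We correct the statement of the lower bound. It appears in~\cite{KSCF} as an ``if and only if'' condition, although only its necessity is proved there. We include the proof of necessity and give a counterexample to sufficiency.
\end{itemize}

Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:related} compares the proof with earlier work, and Section~\ref{sec:conclusion} concludes. The appendices treat order-optimality and the counterexample; the proof of the theorem does not depend on them.

\section{Notation and Problem Formulation}
\label{sec:setup}

\noindent\textbf{Notation.}
We write $[T]=\{1,\dots,T\}$. Vectors are row vectors over $\F_2$, and the weight of a vector is the size of its support. We identify each vector in $\F_2^T$ with its support, a subset of $[T]$. Thus the sum of disjoint sets is their union, and adding $[T]$ to a set gives its complement.

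\smallskip
\noindent\textbf{Index Coding.}
The messages $\mathbf b_1,\dots,\mathbf b_m$ are the rows of a binary matrix $\mathbf B$. Client $c_i$, $i\in[n]$, holds the messages indexed by $\mathcal S_i\subset[m]$ and requests $\mathbf b_{q_i}$, where $q_i\notin\mathcal S_i$. The server broadcasts $\mathbf{AB}$ for a coding matrix $\mathbf A\in\F_2^{T\times m}$. To decode, $c_i$ uses a vector $\mathbf g_i$ in the row space of $\mathbf A$ that equals $1$ at $q_i$ and vanishes outside $\mathcal S_i\cup\{q_i\}$. She computes $\mathbf g_i\mathbf B$ from the broadcast and cancels the messages that she holds.

\smallskip
\noindent\textbf{Problem Formulation.}
As in~\cite[Section~II]{KSCF}, we are given $n$ \emph{distinct} vectors $\mathbf g_1,\dots,\mathbf g_n$ of this kind, and the rows of $\mathbf A$ are a basis of their span. In particular, $T\le n$. The \emph{decoding vector} of $c_i$ is the vector $\mathbf d_i\in\F_2^T$ with $\mathbf g_i=\mathbf d_i\mathbf A$. We regard the decoding vectors as part of the given index code; otherwise they can be found by Gaussian elimination.

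For $1\le k\le T$, a \emph{$k$-limited-access scheme} is a matrix $\mathbf P\in\F_2^{T_k\times T}$ such that every $\mathbf g_i$ is a sum of at most $k$ rows of $\mathbf A_k=\mathbf{PA}$. Since $\mathbf A$ has independent rows, this says that
\begin{center}
\emph{every $\mathbf d_i$ is a sum of at most $k$ rows of $\mathbf P$.}
\end{center}
The server then broadcasts $\mathbf A_k\mathbf B$, which takes $T_k$ transmissions. For $k=T$, the identity matrix is such a scheme.

\section{Construction of $k$-limited-access Schemes}
\label{sec:main}

The following is~\cite[Theorem~IV.1]{KSCF}, with a slightly smaller bound in~\eqref{eq:ub2} and without the claim that~\eqref{eq:lb} is sufficient, which Proposition~\ref{prop:counter} refutes.

\begin{theorem}
\label{thm:main}
In the setting of Section~\ref{sec:setup}, with $T\ge2$, every $k$-limited-access scheme satisfies
\begin{equation}
\label{eq:lb}
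T_k\ge\max\{T,T^\star\},\qquad
T^\star=\min\Big\{N:\ \sum_{i=1}^k\binom Ni\ge n\Big\}.
\end{equation}
Moreover, for $k<T$, a scheme with the following length can be constructed from the decoding vectors in time polynomial in $n$:
\begin{itemize}
\item if $\lceil T/2\rceil\le k<T$, then
\begin{equation}
\label{eq:ub1}
T_k\le\min\{n,\,T+1\};
\end{equation}
\item if $1\le k<\lceil T/2\rceil$, then
\begin{equation}
\label{eq:ub2}
T_k\le\min\big\{n,\,k(2^{\lceil T/k\rceil}-2)+1\big\}
\le\min\big\{n,\,k2^{\lceil T/k\rceil}\big\}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{Pf}
For~\eqref{eq:lb} we count as in~\cite{KSCF}. The span of the rows of $\mathbf A_k$ contains all the $\mathbf g_i$, so $T_k\ge T$. The $n$ distinct non-zero vectors $\mathbf g_i$ are the sums of $n$ distinct non-empty sets of at most $k$ rows, so $T_k\ge T^\star$. The construction is given in Section~\ref{sec:proof}.
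\end{Pf}

The optimality guarantees of~\cite[Lemma~IV.2]{KSCF} carry over to this construction. We verify them in Appendix~\ref{app:opt}.

\begin{lemma}
\label{lem:opt}
Let $1\le k<T$. The length of the scheme in Theorem~\ref{thm:main} is within a factor $2e(2^T/n)^{1/k}$ of the optimum, and hence is order-optimal when $n=\Theta(2^T)$. If $k\ge\lceil T/2\rceil$, it exceeds the optimum by at most one, and if in addition $n=2^T-1$, it is optimal.
\end{lemma}

However, the bound in~\eqref{eq:lb} cannot always be attained. The next statement, proved in Appendix~\ref{app:counter}, also shows that no other function of $n$, $T$ and $k$ gives the optimal length of every instance.

\begin{proposition}
\label{prop:counter}
For $(n,T,k)=(7,4,2)$ we have $\max\{T,T^\star\}=4$. One instance with these parameters has optimal length $5$, and another has optimal length $4$.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}, Equations~\eqref{eq:ub1} and~\eqref{eq:ub2}}
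\label{sec:proof}

Let $t=\lceil T/k\rceil\ge2$. Partition $[T]$ into $k$ non-empty \emph{blocks} of size at most $t$, for instance the residue classes modulo $k$. A \emph{piece} is a non-empty subset of a block with fewer than $t$ elements.
\begin{center}
\emph{Take as rows of $\mathbf P$ all the pieces and the set $[T]$.}
\end{center}
A block contains at most $2^t-2$ pieces, so there are at most $k(2^t-2)+1$ rows. If $k\ge\lceil T/2\rceil$, then $t=2$ and the pieces are the singletons, so there are $T+1$ rows.

Now let $\mathcal D\subseteq[T]$. Cut each block into its part inside $\mathcal D$ and its part outside $\mathcal D$; if one of these is empty, cut off a single element instead. This partitions $[T]$ into at most $2k$ pieces, each lying inside or outside $\mathcal D$. If at most $k$ of them lie inside, add them. Otherwise at most $k-1$ lie outside, and we add those to $[T]$. Either way, $\mathcal D$ is a sum of at most $k$ rows.

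Finally, list the rows one at a time. If an $(n+1)$-th row appears, stop and use the rows $\mathbf d_1,\dots,\mathbf d_n$ instead, one for each client. This gives $T_k\le n$, and it takes polynomial time because $O(n)$ rows of length $T\le n$ are generated.\hfill$\blacksquare$

\smallskip
\textbf{Example:}
Let $T=8$ and $k=3$, so that $t=3$, and take the blocks $\{1,2,3\}$, $\{4,5,6\}$, $\{7,8\}$. Then $\mathbf P$ has $6+6+3+1=16$ rows, against $17$ in~\cite[Section~IV-A]{KSCF}. For $\mathcal D=\{1,2,3,4,7\}$, the cuts give
\[
\{1\},\ \{2,3\};\qquad \{4\},\ \{5,6\};\qquad \{7\},\ \{8\}.
\]
Four pieces lie inside $\mathcal D$, so the client uses the other two: $\mathcal D=[8]+\{5,6\}+\{8\}$.

\section{Related Work}
\label{sec:related}

The counting bound and the all-ones row appear in~\cite{ITW}, the block construction appears in~\cite{ISIT}, and~\cite{KSCF} brings them together. We take from these works both the use of complements and the use of blocks, and we leave their proof of the lower bound unchanged. What we simplify is the achievability proof, which in~\cite{KSCF} needs two matrices because neither covers the range of the other. The identity matrix with an all-ones row needs $\lceil T/2\rceil$ rows to produce a vector of weight $\lceil T/2\rceil$, while the block matrix has $3k$ rows when $T=2k$, where $2k+1$ are allowed. In Section~\ref{sec:proof}, the decoding argument of the first regime, applied to pieces in place of coordinates, proves both bounds. The second matrix and its separate verification are no longer needed. Neither are the quotient, the remainder block and the divisibility cases used to describe that matrix.

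Index codes in which clients read few transmissions are also called locally decodable~\cite{HL}. Natarajan, Krishnan and Lalitha~\cite[Section~IV-B]{NKL} observed that $\mathbf P$ can be taken to be the transposed parity-check matrix of any linear code with redundancy $T$ and covering radius $k$; see also~\cite{NKLD}. In this language, the counting bound is the sphere-covering argument, and the two matrices of~\cite{KSCF} come from a repetition code and a direct sum of Hamming codes~\cite{CHLL}. This describes the earlier proof concisely, but it still rests on two families of codes and on a covering radius computation for each.

The closest antecedent of our matrix is the amalgamated direct sum of Graham and Sloane~\cite{GS}. When $k$ divides $T$, the linear dependencies among the pieces and $[T]$ form exactly the amalgamated direct sum of $k$ Hamming codes, with the row $[T]$ as their shared coordinate. Our two expressions for $\mathcal D$ use at most $2k+1$ rows in total, which is their condition that the norm be at most $2k+1$. We therefore claim no new covering code parameters. Our contribution is the observation that the rule ``fewer than $\lceil T/k\rceil$ elements'' yields both bounds of the theorem for all $k<T$, with a direct check that needs no theory of normal codes. More elaborate constructions give shorter covering codes; see~\cite{DMPW} for recent results with radii $2$ and $3$.

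\section{Conclusion}
\label{sec:conclusion}

We showed that the two upper bounds of~\cite{KSCF} on the length of binary $k$-limited-access schemes come from one construction. Each client's decoding vector cuts the coordinates into at most $2k$ transmitted pieces, and she either adds the pieces that she wants or cancels the others from the total. The counting bound is necessary for such a scheme to exist, but in general it is not sufficient.

\appendices

\section{Proof of Lemma~\ref{lem:opt}}
\label{app:opt}

Let $N$ be the optimal length and put $x=k/N$. By~\eqref{eq:lb}, we have $N\ge T>k$, so $x<1$ and
\[
nx^k\le\sum_{i=1}^k\binom Ni x^i\le(1+x)^N\le e^k.
\]
Hence $N\ge kn^{1/k}/e$. In both regimes our scheme has at most $k2^{\lceil T/k\rceil}\le 2k\,2^{T/k}$ rows, which gives the stated factor. If $k\ge\lceil T/2\rceil$, it has at most $T+1\le N+1$ rows. Finally, if $n=2^T-1$, then $\sum_{i=1}^k\binom Ti<n$ because $k<T$, and so $N\ge T+1$.\hfill$\blacksquare$

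\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

Since $3+\binom32<7\le4+\binom42$, we have $T^\star=4$.

Take seven messages and seven clients, indexed modulo $7$. Client $c_i$ requests $\mathbf b_i$ and holds $\mathbf b_{i+1}$ and $\mathbf b_{i+3}$. Let $\mathbf g_i$ have support $\{i,i+1,i+3\}$. These seven vectors are distinct. To find their span, let $\alpha\in\F_8$ satisfy $1+\alpha+\alpha^3=0$, and consider the Hamming code
\[
\mathcal H=\Big\{\mathbf v\in\F_2^7:\ \sum_{j=1}^7v_j\alpha^j=0\Big\}.
\]
The powers $\alpha,\dots,\alpha^7$ are the seven non-zero elements of $\F_8$. Thus $\mathcal H$ has dimension $4$ and contains no vector of weight $1$ or $2$. Every $\mathbf g_i$ lies in $\mathcal H$, and $\mathbf g_1,\dots,\mathbf g_4$ are independent because their first non-zero entries are in different positions. Hence the span is $\mathcal H$ and $T=4$. Also, $\mathbf g_i$ is the only non-zero vector of $\mathcal H$ supported in $\{i,i+1,i+3\}$, so $c_i$ cannot decode with any other vector of the row space.

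Suppose that $\mathbf A_2$ has four rows, of which $a$ have odd weight. A sum of at most two rows has odd weight only if it consists of one odd row, alone or with one even row. There are
\[
a+a(4-a)=a(5-a)\le6
\]
such choices, whereas all seven $\mathbf g_i$ have odd weight. So four rows do not suffice, and by~\eqref{eq:lb} and~\eqref{eq:ub1} the optimal length is $5$.

For the second instance, let $\mathbf g_1,\dots,\mathbf g_4\in\F_2^7$ have supports $\{1,5\}$, $\{2,6\}$, $\{3,7\}$, $\{4\}$, and let $\mathbf g_{4+j}=\mathbf g_j+\mathbf g_4$ for $j\in[3]$. Client $c_i$ requests $\mathbf b_i$ and holds the other messages in the support of $\mathbf g_i$. Again $n=7$ and $T=4$, and now the four rows $\mathbf g_1,\dots,\mathbf g_4$ suffice.\hfill$\blacksquare$

\end{document}
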